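\documentclass[reqno]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\w}{\omega}
\newcommand{\g}{\gamma}
\newcommand{\ti}{\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Universal Sampling in a Union of Shift-Invariant Spaces}
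\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anastasio and Cabrelli characterized the one-to-one sampling operators on a
union of finitely generated shift-invariant spaces whose pairwise sums are
closed. We remove both hypotheses. We then show that the resulting lower bound
on the number of channels is attained by sampling functions that do not depend
on the union. One set of $m$ smooth functions is one-to-one on every union with
generators in $\bigcup_{p<2}L^p\cap L^2$ for which the bound is at most $m$.
This fails for $p=2$. For generators that decay like $o(|x|^{-s})$ the sampling
functions can be taken to be $O(|x|^{-s})$, and they cannot be taken to be
$o(|x|^{-s})$.
\end{abstract}

\maketitle

\section{Introduction}

Lu and Do \cite{DL08} proposed to model a class of signals by a union of
subspaces. They asked when linear samples determine each member of the union,
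and how few samples can do so. For functions on $\R^n$ the basic case is a union
$\chi=\bigcup_{\g\in\Gamma}S_\g$ of shift-invariant spaces (SISs) observed
through $m$ channels. The data of a signal $f\in\chi$ are then
$$Af=\{\langle f,\psi_i(\cdot-k)\rangle\}_{1\le i\le m,\;k\in\Z^n},$$
and the index of the space that contains $f$ is unknown. The number to compare
with $m$ is
$$L(\chi):=\sup_{\g,\ti\in\Gamma}\len(\overline{S_\g+S_\ti}),$$
where the length of a SIS is its least number of generators.

For finitely generated spaces, Anastasio and Cabrelli \cite{AC09} characterized
the stability of $A$ and gave a rank condition on the fibers that is sufficient
for injectivity \cite[Corollary 5.14]{AC09}. They proved that this condition is
necessary when all the sums $S_\g+S_\ti$ are closed \cite[Theorem 6.5]{AC09},
and they obtained the bound $m\ge L(\chi)$ for stable operators
\cite[Proposition 5.19]{AC09}. The extension to multiplication invariant spaces
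by Sarkar, Kalra and Shukla \cite[Theorem 4.4]{SKS22} also assumes an angle
condition that makes the sums closed.

Sampling at the minimal rate is known to be possible in several special cases.
Lu and Do treated countable unions of finite-dimensional spaces \cite{DL08} and
multiband signals \cite{DL07}. Eldar \cite{Eld09} showed that $2\ell$ channels
suffice when $\ell$ generators are active out of a known finite list, and
Gedalyahu and Eldar \cite{GE10} considered $\ell$ unknown delays of a known
pulse. For a single space, Bownik and Kaiblinger \cite{BK06} showed that generic
linear combinations of given generators form a minimal generating set. In all
these results the spaces come from a list, or from a particular structured
family, that is given in advance.

Two questions remain. The first is what characterizes injectivity when the sums
are not closed. The second is whether $L(\chi)$ channels are enough for a large
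union. This is not a formal consequence of genericity, because an uncountable
union imposes uncountably many rank conditions.

We answer the first question for arbitrary SISs (Theorem \ref{thm-inj}). In the
finitely generated case the rank condition of \cite{AC09} is always necessary,
and $m\ge L(\chi)$ holds for every one-to-one operator.

Our main result, Theorem \ref{thm-main}, answers the second question in a strong
form. For each $m$ there is one set of $m$ smooth functions such that
\begin{equation}\label{count}
A\text{ is one-to-one on }\chi\quad\Longleftrightarrow\quad L(\chi)\le m,
\end{equation}
simultaneously for all unions $\chi$ with generators in
$\bigcup_{1\le p<2}L^p\cap L^2$. For this set the rank conditions reduce to a
count. In particular, $2\ell$ fixed channels determine every signal produced by
$\ell$ unknown generators of this class, which includes splines, Gaussians and
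sinc functions. We also find the exact decay that such sampling functions can
have. If $s>n/2$, there are functions that are $O(|x|^{-s})$ and work for all
generators that are $o(|x|^{-s})$, and no set with this property contains a
function that is $o(|x|^{-s})$. These are uniqueness results, and we show that
they have no analogue for stability.

The case $m=1$ is related to two results of harmonic analysis. Atzmon and
Olevskii \cite{AO96} constructed functions whose integer translates are complete
in $L^q(\R)$, $q>2$, so that one channel separates the points of the dual space.
That statement concerns the generator itself, whereas the SIS it spans contains
signals with no decay beyond square integrability. Olevskii (see \cite{Ole85})
found a continuous function that does not agree, on any set of positive measure,
with a function whose Fourier coefficients are in $\ell^p$, $p<2$. Our Theorem
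\ref{thm-rank} is a statement of this kind for determinants. Its proof combines
a net with a small ball estimate, a scheme familiar from random matrix theory
and compressed sensing (see \cite{RV08,CT06}). We apply it on the cosets of
finite subgroups of the torus.

Section \ref{sec-pre} collects the facts about SISs that we use. Section
\ref{sec-inj} contains the characterization of injectivity. The universal
sampling sets are constructed in Section \ref{sec-univ}, and Section
\ref{sec-sharp} shows that the result is sharp.

\section{Preliminaries}\label{sec-pre}

We write $|x|$ for the maximum norm on $\R^n$, $|\Omega|$ for Lebesgue measure,
$Q=[0,1)^n$, $\T^n=\R^n/\Z^n$ and $e_k(\w)=e^{-2\pi ik\cdot\w}$. The Fourier
transform is $\hat f(\w)=\int f(x)e^{-2\pi ix\cdot\w}dx$, and
$t_kf=f(\cdot-k)$.

A SIS is a closed subspace of $L^2=L^2(\R^n)$ that is invariant under $t_k$ for
all $k\in\Z^n$. For $\Phi\subseteq L^2$ put
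$E(\Phi)=\{t_k\phi:k\in\Z^n,\phi\in\Phi\}$, and let $S(\Phi)$ be its closed
span. The length $\len(S)$ is the least cardinality of a set $\Phi$ with
$S=S(\Phi)$. If it is finite, $S$ is called an FSIS.

The map $\tau f(\w)=\{\hat f(\w+k)\}_{k\in\Z^n}$, $\w\in Q\cong\T^n$, is unitary
from $L^2$ onto $L^2(\T^n,\ell^2(\Z^n))$, and $\tau(t_kf)=e_k\,\tau f$. Hence the
bracket $[f,g](\w):=\langle\tau f(\w),\tau g(\w)\rangle$ has the Fourier series
\begin{equation}\label{bracket}
[f,g]\sim\sum_{k\in\Z^n}\langle f,t_kg\rangle\,e_k .
\end{equation}
The following facts can be found in \cite{BDVR94,Bow00}.

\begin{proposition}\label{prop-sis}
Let $S$ be a SIS and let $\Phi,\Psi\subseteq L^2$ be countable.
\begin{enumerate}
\item[i)] There are closed subspaces $J_S(\w)\subseteq\ell^2(\Z^n)$, whose
orthogonal projections depend measurably on $\w$, such that
$S=\{f:\tau f(\w)\in J_S(\w)\text{ a.e.}\}$. If $S=S(\Phi)$, then $J_S(\w)$ is
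the closed span of $\tau\Phi(\w)$ for a.e.\ $\w$.
\item[ii)] $\len(S)=\esssup_\w\dim_S(\w)$, where $\dim_S(\w):=\dim J_S(\w)$.
\item[iii)] $E(\Psi)$ is a Bessel sequence with bound $\beta$ (respectively, is
orthonormal) if and only if the same holds for $\tau\Psi(\w)$ for a.e.\ $\w$.
\item[iv)] $S$ has a Parseval frame formed by the integer translates of a
countable set.
\end{enumerate}
\end{proposition}

A \emph{sampling set} is a countable family $\Psi=\{\psi_i\}_{i\in I}$ such that
$E(\Psi)$ is a Bessel sequence. Its sampling operator and the fibers of this
operator are
$$Af=\{\langle f,t_k\psi_i\rangle\}_{i\in I,k\in\Z^n},\qquad
\A(\w)c=\{\langle c,\tau\psi_i(\w)\rangle\}_{i\in I}.$$
By \eqref{bracket},
\begin{equation}\label{kernel}
Af=0\quad\Longleftrightarrow\quad\A(\w)\tau f(\w)=0\ \text{ for a.e. }\w.
\end{equation}
For finite $\Phi=\{\phi_j\}$ and any $\Psi\subseteq L^2$, the cross-correlation
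matrix is $\G_{\Phi,\Psi}(\w)=([\phi_j,\psi_i](\w))_{i,j}$. If $\Psi$ is a
sampling set, its rank is the dimension of $\A(\w)J_{S(\Phi)}(\w)$.

\section{The one-to-one condition for the sampling operator}\label{sec-inj}

Let $\chi=\bigcup_{\g\in\Gamma}S_\g$ be a union of SISs over an arbitrary index
set, and put $S_{\g,\ti}=S_\g+S_\ti$. Since $\chi-\chi=\bigcup S_{\g,\ti}$, the
operator $A$ is one-to-one on $\chi$ if and only if it is one-to-one on each
$S_{\g,\ti}$, as observed in \cite{DL08}. For any SISs $U$ and $V$, Proposition
\ref{prop-sis} i) gives
\begin{equation}\label{closure}
J_{\overline{U+V}}(\w)=\overline{J_U(\w)+J_V(\w)}\quad\text{for a.e. }\w.
\end{equation}

\begin{theorem}\label{thm-inj}
For any sampling set $\Psi$ and any union $\chi$ of SISs, the following are
equivalent:
\begin{enumerate}
\item[i)] $A$ is one-to-one on $\chi$.
\item[ii)] For all $\g,\ti\in\Gamma$, the operator $\A(\w)$ is one-to-one on the
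algebraic sum $J_{S_\g}(\w)+J_{S_\ti}(\w)$ for a.e.\ $\w$.
\end{enumerate}
If the $S_\g$ are FSISs and $\Phi_{\g,\ti}$ is any finite set of generators of
$\overline{S}_{\g,\ti}$, these conditions are also equivalent to
\begin{enumerate}
\item[iii)] For all $\g,\ti\in\Gamma$,
$\rank\G_{\Phi_{\g,\ti},\Psi}(\w)=\dim_{\overline S_{\g,\ti}}(\w)$ for a.e.\ $\w$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $U=S_\g$ and $V=S_\ti$. The fibers of any $f\in U+V$ lie in $J_U+J_V$, so
ii) implies i) by \eqref{kernel}.

Assume i), and define $T(\w):\ell^2\oplus\ell^2\to\ell^2$ by
\begin{equation}\label{defT}
T(\w)(a,b)=P_{J_U(\w)}a+P_{J_V(\w)}b .
\end{equation}
Its range is $J_U(\w)+J_V(\w)$. Put $B(\w)=\A(\w)T(\w)$. If $\beta$ is a Bessel
bound for $E(\Psi)$, then $\|B(\w)\|^2\le2\beta$ a.e. The orthogonal projection
$\Pi(\w)$ onto $\ker B(\w)$ is the strong limit of the powers of
$\mathrm{Id}-(2\beta)^{-1}B(\w)^*B(\w)$, so it is measurable in $\w$.

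Given $y\in\ell^2\oplus\ell^2$, define $f$ by $\tau f(\w)=T(\w)\Pi(\w)y$. Each of
the two terms in \eqref{defT} is then a bounded measurable function of $\w$, so
$f\in U+V$. Also $Af=0$ by \eqref{kernel}, and therefore $f=0$. Letting $y$ run
over a countable dense set, we get $T(\w)\Pi(\w)=0$ a.e. Thus
$\ker(\A(\w)T(\w))\subseteq\ker T(\w)$ a.e., which is ii).

For FSISs the sum $J_U(\w)+J_V(\w)$ is finite-dimensional. By \eqref{closure} it
is the fiber space of $\overline{U+V}$, so ii) and iii) are equivalent.
\end{proof}

\begin{corollary}\label{cor-lower}
If $I$ is finite and $A$ is one-to-one on $\chi$, then $\#I\ge L(\chi)$.
\end{corollary}

\begin{proof}
By ii), $J_{S_\g}(\w)+J_{S_\ti}(\w)$ has dimension at most $\#I$ a.e. Now apply
\eqref{closure} and Proposition \ref{prop-sis} ii).
\end{proof}

Theorem \ref{thm-inj} shows that injectivity on a sum of two FSISs always passes
to the closure. So the obstruction described in \cite[Remark 5.15]{AC09} does
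not occur for these spaces, even though their sum may fail to be closed
\cite[Example 6.9]{AC09}. The next proposition says exactly when it does occur.

\begin{proposition}
For SISs $U$ and $V$ the following are equivalent:
\begin{enumerate}
\item[i)] Every sampling operator that is one-to-one on $U+V$ is one-to-one on
$\overline{U+V}$.
\item[ii)] $J_U(\w)+J_V(\w)$ is closed for a.e.\ $\w$.
\end{enumerate}
\end{proposition}

\begin{proof}
That ii) implies i) follows from Theorem \ref{thm-inj} and \eqref{closure}.

For the converse take $T$ as in \eqref{defT}. For $j\ge0$ let $P_j(\w)$ be the
spectral projection of $T(\w)T(\w)^*$ for the interval $(4^{-j-1},4^{-j}]$. These
projections are measurable. The range of $T(\w)$ fails to be closed exactly on
the set $\Omega$ where infinitely many of them are nonzero. Let $v_j(\w)$ be the
normalized first nonzero column of $P_j(\w)$, or $0$ if $P_j(\w)=0$. Then
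$v=\sum_j2^{-j}v_j$ takes values in the closure of the range of $T$.

Suppose that $v(\w)=T(\w)y$. Put $x=\sum_{j\le q}2^jv_j(\w)$, and let $\nu$ be
the number of nonzero terms in this sum. Then
$$\nu=\langle v(\w),x\rangle\le\|y\|\,\|T(\w)^*x\|\le\|y\|\sqrt{\nu}.$$
So $\nu\le\|y\|^2$ for all $q$, and $\w\notin\Omega$.

If $|\Omega|>0$, define $f$ by $\tau f=\mathbf 1_\Omega v$. Then
$0\ne f\in\overline{U+V}$ and $S(f)\cap(U+V)=\{0\}$. A Parseval frame $E(\Psi)$
of $S(f)^\perp$ gives $\ker A=S(f)$, so i) fails.
\end{proof}

\section{Universal sampling sets}\label{sec-univ}

We now show that the bound of Corollary \ref{cor-lower} is attained. We state
the theorem and its consequences first. We then derive it from a rank formula
for random sampling sets, which is proved at the end of the section.

\subsection{Sampling at the minimal rate}

\begin{definition}
A sampling set $\Psi=\{\psi_1,\dots,\psi_m\}$ is \emph{universal} for a class
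$\F\subseteq L^2$ if $A$ is one-to-one on every space $S(\Phi)$ with
$\Phi\subseteq\F$ and $\len(S(\Phi))\le m$.
\end{definition}

Since $\overline{S(\Phi)+S(\Phi')}=S(\Phi\cup\Phi')$, Corollary \ref{cor-lower}
shows that a universal set satisfies \eqref{count} for every union of SISs with
generators in $\F$.

For $\phi\in L^2$, $k\in\Z^n$ and $v>0$ put
$$a_k(\phi)=\int_{k+Q}|\phi|,\qquad\nu_\phi(v)=\#\{k:a_k(\phi)>v\}.$$
For $s>n/2$ we consider the classes
\begin{align*}
\F_s&=\{\phi\in L^2:\ \nu_\phi(v)=o(v^{-n/s})\text{ as }v\to0\},\\
\mathcal T_s&=\Big\{\phi\in L^2:\ \int_{|x|>R}|\phi|^2=o(R^{n-2s})
\text{ as }R\to\infty\Big\}.
\end{align*}
Every $\phi\in L^2$ with $\phi(x)=o(|x|^{-s})$ belongs to $\mathcal T_s$.
Moreover,
\begin{equation}\label{incl}
\mathcal T_s\subseteq\F_s,\qquad L^p\cap L^2\subseteq\F_{n/p}\quad(1\le p<2).
\end{equation}
For the first inclusion, use
$\nu_\phi(v)\le(2R+1)^n+v^{-2}\sum_{|k|>R}a_k(\phi)^2$ with $R=cv^{-1/s}$. This
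gives $\limsup_{v\to0} v^{n/s}\nu_\phi(v)\le(2c)^n$ for every $c>0$. For the
second, $\sum_ka_k(\phi)^p\le\|\phi\|_p^p$, so
$v^p\nu_\phi(v)\le\sum_k\min\{a_k(\phi),v\}^p\to0$.

\begin{theorem}\label{thm-main}
Let $m\in\N$ and let $\mathcal C\subseteq L^2$ be countable, possibly empty. In
each of the following cases there is a sampling set $\{\psi_1,\dots,\psi_m\}$,
with the stated properties, that is universal for $\F\cup\mathcal C$.
\begin{enumerate}
\item[a)] $\F=\F_s$ with $s>n/2$. The $\psi_i$ are smooth, and they and all
their derivatives are $O(|x|^{-s})$.
\item[b)] $\F=\bigcup_{s>n/2}\F_s$, which contains $L^p\cap L^2$ for all
$1\le p<2$. The $\psi_i$ are smooth.
\item[c)] $\F$ consists of all $\phi\in L^2$ with $a_k(\phi)=O(e^{-c|k|})$ for
some $c>0$. The $\psi_i$ are Schwartz functions.
\item[d)] $\F$ is any $\sigma$-compact subset of $L^2$.
\end{enumerate}
In every case one may require, in place of smoothness and decay, that $E(\Psi)$
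be orthonormal.
\end{theorem}

\begin{corollary}\label{cor-rate}
Let $\chi$ be a union of SISs with $1\le L(\chi)<\infty$. Suppose that the union
is countable, or that its spaces have generators in one of the classes of
Theorem \ref{thm-main}. Then the least cardinality of a sampling set that is
one-to-one on $\chi$ is exactly $L(\chi)$.

In particular, this cardinality is $2\ell$ for the union $\chi_\ell$ of all SISs
generated by $\ell$ functions from $\bigcup_{1\le p<2}L^p\cap L^2$.
\end{corollary}

\begin{proof}
Combine Corollary \ref{cor-lower} with Theorem \ref{thm-main} for $m=L(\chi)$.
For a countable union, put all the generators in $\mathcal C$. Clearly
$L(\chi_\ell)\le2\ell$. Equality follows by taking $2\ell$ orthonormal functions
supported in $Q$.
\end{proof}

\subsection{Random sampling sets}

A \emph{weight} is a nonincreasing function $w:\{0,1,2,\dots\}\to(0,\infty)$ with
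$\sum_{k\in\Z^n}w(|k|)^2<\infty$. For a finite family $\Phi\subseteq L^2$ and
$\rho>0$ put
$$H(\Phi,\rho)=\sum_{\phi\in\Phi}\sum_{k\in\Z^n}
\log^2\Big(1+\frac{a_k(\phi)}{\rho}\Big).$$

\begin{definition}
A finite family $\Phi$ is \emph{$w$-compressible} if
$$\liminf_{R\to\infty}R^{-n}H(\Phi,w(R))=0.$$
\end{definition}

Fix nonzero, pairwise orthogonal functions $g_d\in C_c^\infty((0,1)^n)$,
$d\ge1$, whose span is dense in $L^2(Q)$. We scale them so that
$\|\partial^\alpha g_d\|_\infty\le1$ for all multi-indices $\alpha$ of order at
most $d$, including $\alpha=0$. By \eqref{bracket} and Proposition
\ref{prop-sis} i), $\{\tau g_d(\w)\}_d$ is an orthogonal basis of $\ell^2(\Z^n)$
for a.e.\ $\w$, and $0<\|\tau g_d(\w)\|\le1$. Note also that
\begin{equation}\label{coef}
|\langle\phi,t_kg_d\rangle|\le a_k(\phi).
\end{equation}

Let $\xi_{i,d,k}$ be independent random variables, uniformly distributed on the
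unit disc of $\C$. Given a weight $w$, define
\begin{equation}\label{defpsi}
\psi_i=\sum_{k\in\Z^n}\sum_{d\ge1}8^{-d}\,w(|k|)\,\overline{\xi_{i,d,k}}\;
t_{-k}g_d,\qquad1\le i\le m.
\end{equation}
For every outcome, $\psi_i\in L^2\cap C^\infty$ and
\begin{equation}\label{decay}
|\partial^\alpha\psi_i|\le C_\alpha\,w(|k|)\quad\text{on }Q-k.
\end{equation}

\begin{theorem}\label{thm-rank}
Let $w$ be a weight and let $\mathcal C\subseteq L^2$ be countable. With
probability one, the family $\Psi$ in \eqref{defpsi} has the following property.
For every finite $\Phi\subseteq L^2$ such that $\Phi\setminus\mathcal C$ is
$w$-compressible,
\begin{equation}\label{rank}
\rank\G_{\Phi,\Psi}(\w)=\min\{m,\dim_{S(\Phi)}(\w)\}\quad\text{for a.e. }\w.
\end{equation}
If $w(R)=O(R^{-n/2}\log^{-2}R)$, then $E(\Psi)$ is almost surely a Bessel
sequence.
\end{theorem}

The point is that the event of probability one does not depend on $\Phi$.

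\begin{proof}[Proof of Theorem \ref{thm-main}]
Add the functions $g_d$ to $\mathcal C$. Suppose we have a weight $w$ for which
every finite subset of $\F$ is $w$-compressible, and take $\Psi$ as in Theorem
\ref{thm-rank}.

Formula \eqref{rank} for $\{g_1,\dots,g_m\}$ shows that the vectors
$\tau\psi_i(\w)$ are linearly independent a.e. Applying the Gram--Schmidt
process to them gives a family with orthonormal translates. It still satisfies
\eqref{rank}, because $\G_{\Phi,\Psi}(\w)$ is only multiplied on the left by an
invertible matrix. We use this family in case d) and for the last assertion of
the theorem. Otherwise we keep $\Psi$. The weights chosen below in a), b) and c)
make it a sampling set, and \eqref{decay} gives the stated decay.

Let $\Phi\subseteq\F\cup\mathcal C$ with $\len(S(\Phi))\le m$. By separability we
may assume that $\Phi$ is countable. For a.e.\ $\w$, the space $J_{S(\Phi)}(\w)$
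has dimension at most $m$ and is spanned by the fibers of one of the countably
many finite subsets of $\Phi$. By \eqref{rank}, $\A(\w)$ is one-to-one on it.
Hence $A$ is one-to-one on $S(\Phi)$. It remains to find the weights.

a) Take $w(R)=(1+R)^{-s}$ and put $p=n/s\in(0,2)$. For $\phi\in\F_s$,
$$\rho^pH(\{\phi\},\rho)=\int_0^\infty(\rho u)^p\,\nu_\phi(\rho u)\,
\frac{2\log(1+u)}{u^p(1+u)}\,du .$$
The function $v^p\nu_\phi(v)$ is bounded and tends to $0$ as $v\to0$, and the
last factor is integrable. By dominated convergence
$H(\{\phi\},\rho)=o(\rho^{-p})$, that is, $H(\{\phi\},w(R))=o(R^n)$.

b) Take $w(R)=(1+R)^{-n/2}\log^{-2}(e+R)$. For each $s>n/2$ we have
$w(R)\ge(1+R)^{-s}$ for large $R$. Since $H$ decreases in $\rho$, the estimate in
a) applies.

c) Take $w(R)=e^{-b}$ with $b=R^{1/4}$. In $H(\{\phi\},w(R))$ there are $O(b^n)$
terms with $|k|\le2b/c$, and each is $O(b^2)$. The other terms add up to $O(1)$.
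The total is $O(R^{(n+2)/4})=o(R^n)$.

d) Write $\F$ as an increasing union of compact sets $F_j$. The function
$a\mapsto\rho\log(1+a/\rho)$ is $1$-Lipschitz on $[0,\infty)$, is bounded by $a$,
and tends to $0$ with $\rho$. Since $\sum_ka_k(\phi)^2\le\|\phi\|_2^2$, the maps
$\phi\mapsto\rho H(\{\phi\},\rho)^{1/2}$ are $1$-Lipschitz on $L^2$ and tend to
$0$ pointwise as $\rho\to0$. The convergence is therefore uniform on each $F_j$.
Choose integers $1\le R_1<R_2<\cdots$ such that $\rho_j=2^{-j}R_j^{-n/2}$
satisfies $\rho_j^2H(\{\phi\},\rho_j)\le8^{-j}$ on $F_j$. Put $R_0=-1$ and
$w(R)=\rho_j$ for $R_{j-1}<R\le R_j$. Then $\sum_kw(|k|)^2\le3^n\sum_j4^{-j}$, so
$w$ is a weight, and $R_j^{-n}H(\{\phi\},w(R_j))\le2^{-j}$ on $F_j$.
\end{proof}

\begin{remark}
The distribution of $\Psi$ does not depend on $\mathcal C$. Take the weight in
b), $m=\ell+1$ and $\mathcal C=\{f\}$. It follows that, for each fixed
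$f\in\chi_\ell$, almost surely no other element of $\chi_\ell$ has the same
samples as $f$. Thus $\ell+1$ channels identify a given signal, while $2\ell$ are
needed to identify all signals at once.
\end{remark}

\subsection{The rank formula}

Consider the random Fourier series
$$u_{i,d}(\w)=\sum_{k\in\Z^n}w(|k|)\,\xi_{i,d,k}\,e_k(\w)$$
and, for $\Phi=(\phi_1,\dots,\phi_r)$, the matrices
$$M(\w)=\big(2^{-d}u_{i,d}(\w)\big)_{i\le m,\,d\ge1},\qquad
X_\Phi(\w)=\big(4^{-d}[\phi_j,g_d](\w)\big)_{d\ge1,\,j\le r}.$$
Matrices are measured in the Hilbert--Schmidt norm. For each fixed $\w$, the
partial sums of $u_{i,d}(\w)$ over the cubes $|k|\le R$ converge almost surely,
and $\mathbb E\|M(\w)\|^2<\infty$. We define $M(\w)$ by these limits, and set
$M(\w)=0$ if a limit fails to exist or the norm is infinite. Then $M$ is jointly
measurable. By Fubini's theorem, almost surely these limits agree a.e.\ with the
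sums in $L^2(\T^n)$. On that event
$\tau\psi_i=\sum_d8^{-d}\,\overline{u_{i,d}}\,\tau g_d$, so for every $\Phi$,
\begin{equation}\label{factor}
\G_{\Phi,\Psi}(\w)=M(\w)X_\Phi(\w),\qquad
\rank X_\Phi(\w)=\dim_{S(\Phi)}(\w)\quad\text{a.e.}
\end{equation}
The second identity holds because $\{\tau g_d(\w)\}_d$ is complete.

Fix $1\le r\le m$. Let $M_r$ be the matrix of the first $r$ rows of $M$, and let
$\mathcal X$ be the space of Hilbert--Schmidt matrices with rows indexed by
$d\ge1$ and with $r$ columns. For $Y\in\mathcal X$ and a set $D$ of $r$ row
indices, $Y_D$ denotes the corresponding square submatrix. We write $\smin$ for
the least singular value. For $R\in\N$ put
$$N=R^n,\quad K_R=\{0,\dots,R-1\}^n,\quad\Lambda_R=R^{-1}K_R,\quad
\eps_R=\sqrt N\,w(R).$$
Since $\eps_R^2\le C\sum_{R/2<|k|\le R}w(|k|)^2$, we have $\eps_R\to0$. For every
$\w$, the matrix
\begin{equation}\label{dft}
\big(N^{-1/2}e_k(\w+\lambda)\big)_{\lambda\in\Lambda_R,\,k\in K_R}
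\end{equation}
is unitary.

We need two lemmas. The first says that $M_r$ is unlikely to be almost singular
on prescribed subspaces at many points of a coset $\w+\Lambda_R$. The bound for
a shifted Gaussian matrix in its proof is a standard one (compare
\cite{SST06}).

\begin{lemma}\label{lem-ball}
Fix $\w\in\T^n$, $\Sigma\subseteq\Lambda_R$, a set $D$ of $r$ row indices and
$\eta,\delta>0$. Let $Y_\lambda\in\mathcal X$, $\lambda\in\Sigma$, be nonrandom
matrices with $\smin((Y_\lambda)_D)\ge\eta$. Then, with
$\kappa=r2^{\max D}/\eta$,
$$\mathbb P\big(\smin(M_r(\w+\lambda)Y_\lambda)\le\delta\eps_R
\text{ for all }\lambda\in\Sigma\big)\le e^{4r^2N}(\kappa\delta)^{2\#\Sigma}.$$
\end{lemma}

\begin{proof}
By a standard Gaussian we mean a complex variable with density
$\pi^{-1}e^{-|z|^2}$. Let $\zeta$ be uniform on a disc $\Delta$ of radius at
least $1$, and let $G$ be an independent standard Gaussian. Each point of
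$\Delta$ lies in a disc of radius $1$ contained in $\Delta$. Hence the density of
$\zeta+G$ is at least $e^{-4}/|\Delta|$ on $\Delta$. So the law of $\zeta$ is at
most $e^4$ times the law of $\zeta+G$.

Apply this to the $r^2N$ variables $w(|k|)\xi_{i,d,k}/w(R)$ with $i\le r$,
$d\in D$ and $k\in K_R$. At the cost of a factor $e^{4r^2N}$, we may add an
independent standard Gaussian to each of them. Since \eqref{dft} is unitary,
this replaces $M_r(\w+\lambda)Y_\lambda$ by
$$M_r(\w+\lambda)Y_\lambda+\eps_RG_\lambda W_\lambda
=\eps_R(Z_\lambda+G_\lambda)W_\lambda .$$
Here $W_\lambda=\operatorname{diag}(2^{-d})_{d\in D}\,(Y_\lambda)_D$ is
invertible, $Z_\lambda$ depends only on $\xi$, and the $G_\lambda$ are
$r\times r$ matrices whose entries are standard Gaussians, independent of each
other and of $\xi$. Because $\smin(W_\lambda)\ge r/\kappa$, the modified event
implies that $\smin(Z_\lambda+G_\lambda)\le\kappa\delta/r$ for all
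$\lambda\in\Sigma$.

Condition on $\xi$. If $\smin(Z_\lambda+G_\lambda)\le x$, then some column of
this matrix is within $\sqrt r\,x$ of the span of the others. Given the other
columns, its component along a unit vector orthogonal to them has density at
most $1/\pi$. Summing over the $r$ columns, the probability is at most $r^2x^2$.
The lemma follows from the independence of the $G_\lambda$.
\end{proof}

The second lemma says that, on most cosets, $X_\Phi$ is close to an element of a
small set that does not depend on $\Phi$. It is a variant of the classical
entropy bounds for $\ell^p$ balls \cite{Sch84}. For an array
$x=(x_k)_{k\in K_R}$ of matrices $x_k=(x_{k,d,j})_{d,j}\in\mathcal X$, put
$$\tilde x(\lambda)=\sum_{k\in K_R}e_k(\lambda)\,x_k,\qquad
\mathcal E(x)=\sum_{k,d,j}\log\big(1+4^d|x_{k,d,j}|^2\big).$$
Let $\mathcal N_R$ be the set of arrays $z$ whose entries are Gaussian integers
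and which satisfy $\mathcal E(z)\le N$.

\begin{lemma}\label{lem-net}
\begin{enumerate}
\item[i)] $\#\mathcal N_R\le e^{(r+2)N}$.
\item[ii)] Let $\Phi=(\phi_1,\dots,\phi_r)$ be functions in $L^2$ and let
$0<\mu\le1$. For all $\w$ outside a set of measure at most
$C\mu^{-2}N^{-1}H(\Phi,w(R))$, where $C$ is an absolute constant, there is
$z\in\mathcal N_R$ with
$$\sum_{\lambda\in\Lambda_R}
\|X_\Phi(\w+\lambda)-\mu\,w(R)\,\tilde z(\lambda)\|^2\le2\mu^2\eps_R^2N.$$
\end{enumerate}
\end{lemma}

\begin{proof}
i) Each $z\in\mathcal N_R$ is finitely supported and satisfies
$1\le e^{2N}e^{-2\mathcal E(z)}$. The sum of $|\zeta|^{-4}$ over the nonzero
Gaussian integers is at most $\sum_{l\ge1}8l^{-3}<10$. Hence
$$\#\mathcal N_R\le e^{2N}\prod_{k,d,j}\sum_{\zeta\in\Z+i\Z}
(1+4^d|\zeta|^2)^{-2}
\le e^{2N}\prod_{d\ge1}(1+10\cdot16^{-d})^{rN}\le e^{(r+2)N}.$$

ii) Put $\rho=\mu\,w(R)$ and define an array $x^\w$ by the $L^2(\T^n)$ sums
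$$x^\w_{k,d,j}=\rho^{-1}4^{-d}\sum_{l\in k+R\Z^n}
\langle\phi_j,t_lg_d\rangle\,e_l(\w).$$
For $l\in k+R\Z^n$ and $\lambda\in\Lambda_R$ we have $e_l(\lambda)=e_k(\lambda)$.
So \eqref{bracket} gives $X_\Phi(\w+\lambda)=\rho\,\widetilde{x^\w}(\lambda)$ for
a.e.\ $\w$. By Jensen's inequality, Parseval's identity and \eqref{coef},
\begin{align*}
\int_{\T^n}\log\big(1+4^d|x^\w_{k,d,j}|^2\big)\,d\w
&\le\log\Big(1+4^{-d}\rho^{-2}\sum_{l\in k+R\Z^n}a_l(\phi_j)^2\Big)\\
&\le\mu^{-2}\sum_{l\in k+R\Z^n}
\log\Big(1+4^{-d}\frac{a_l(\phi_j)^2}{w(R)^2}\Big).
\end{align*}
In the last step we used the subadditivity of $\log(1+u)$ and the inequality
$\log(1+bu)\le b\log(1+u)$ for $b\ge1$.

Next, $\sum_{d\ge1}\log(1+4^{-d}u^2)\le C\log^2(1+u)$ for all $u\ge0$. Indeed,
for $u\le1$ the sum is at most $u^2/3$. For $u>1$ there are at most $\log_2u$
terms with $2^d\le u$, each at most $2\log(1+u)$, and the others add up to at
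most $4/3$. Summing over $k$, $d$ and $j$, we obtain
$$\int_{\T^n}\mathcal E(x^\w)\,d\w\le C\mu^{-2}H(\Phi,w(R)).$$
By Markov's inequality, $\mathcal E(x^\w)\le N$ outside a set of the stated
measure.

For such $\w$, let $z$ be obtained from $x^\w$ by rounding all real and imaginary
parts toward zero. Then $\mathcal E(z)\le N$. An entry of modulus $u$ has squared
rounding error at most $\min\{u^2,2\}\le2\log(1+u^2)$. Therefore
$\sum_k\|x^\w_k-z_k\|^2\le2N$. Since \eqref{dft} is unitary, the sum in ii) is at
most $2\rho^2N^2=2\mu^2\eps_R^2N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rank}]
\emph{Step 1: the event of probability one.}
Fix $r\le m$, a set $D$ of $r$ row indices, a rational $\eta\in(0,1)$ and a tuple
$h\in(\mathcal C\cup\{0\})^r$. Fix also a Borel version of $X_h$ with values in
$\mathcal X$. With $\kappa$ as in Lemma \ref{lem-ball}, define
$\delta,\mu\in(0,1)$ by
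$$(\kappa\delta)^{2\eta}=e^{-4r^2-r-4},\qquad2\mu^2=\delta^2\eta^3 .$$
These numbers do not depend on $R$.

Let $B_R$ be the random set of those $\w$ for which there exist
$z\in\mathcal N_R$ and $\Sigma\subseteq\Lambda_R$, with $\#\Sigma\ge\eta N$, such
that the matrices
\begin{equation}\label{defY}
Y_\lambda=X_h(\w+\lambda)+\mu\,w(R)\,\tilde z(\lambda)
\end{equation}
satisfy
\begin{equation}\label{bad}
\smin((Y_\lambda)_D)\ge\eta,\qquad
\smin(M_r(\w+\lambda)Y_\lambda)\le\delta\eps_R\qquad(\lambda\in\Sigma).
\end{equation}
For fixed $\w$, $z$ and $\Sigma$, the first condition is not random. Lemmas
\ref{lem-ball} and \ref{lem-net} i) therefore give, for every $\w$,
$$\mathbb P(\w\in B_R)\le e^{(r+2)N}\,2^N\,e^{4r^2N}(\kappa\delta)^{2\eta N}
\le e^{-N}.$$
By Fubini's theorem $\mathbb E\sum_R|B_R|<\infty$, so $|B_R|\to0$ almost surely.
There are countably many choices of $(r,D,\eta,h)$. From now on we fix an
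outcome for which \eqref{factor} holds and $|B_R|\to0$ for all of these choices.

\emph{Step 2: square minors.}
Let $\Phi=(\phi_1,\dots,\phi_r)$, $r\le m$, be such that
$\Phi\setminus\mathcal C$ is $w$-compressible. Put $h_j=\phi_j$ if
$\phi_j\in\mathcal C$, and $h_j=0$ otherwise. Then $\Phi'=(\phi_j-h_j)_j$ is
$w$-compressible, and $X_\Phi=X_h+X_{\Phi'}$ a.e. For $D$ and $\eta$ as in Step
1, let $\Omega_\eta$ be the set of $\w$ such that
$$\|M_r(\w)\|\le\eta^{-1},\qquad\smin(X_\Phi(\w)_D)\ge2\eta,\qquad
\det(M_r(\w)X_\Phi(\w))=0 .$$
We claim that $|\Omega_\eta|\le2\eta$.

Take $R$ so large that $\delta\eps_R\le1$. Let $\w$ lie outside the exceptional
set of Lemma \ref{lem-net} ii) for $\Phi'$, enlarged by a null set so that
$X_\Phi=X_h+X_{\Phi'}$ on $\w+\Lambda_R$. Take the array $z$ given by that lemma
and define $Y_\lambda$ by \eqref{defY}. Then
$$\sum_{\lambda\in\Lambda_R}\|X_\Phi(\w+\lambda)-Y_\lambda\|^2
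\le\eta N\,(\eta\delta\eps_R)^2 .$$
Consequently
\begin{equation}\label{near}
\|X_\Phi(\w+\lambda)-Y_\lambda\|\le\eta\delta\eps_R
\end{equation}
for all but at most $\eta N$ values of $\lambda$.

Suppose that $\w+\lambda\in\Omega_\eta$ for at least $2\eta N$ values of
$\lambda$. Those that also satisfy \eqref{near} form a set $\Sigma$ with
$\#\Sigma\ge\eta N$. Since $\smin$ is $1$-Lipschitz, for $\lambda\in\Sigma$ we
have
$$\smin((Y_\lambda)_D)\ge2\eta-\eta\delta\eps_R\ge\eta,\qquad
\smin(M_r(\w+\lambda)Y_\lambda)\le\eta^{-1}\cdot\eta\delta\eps_R .$$
This is \eqref{bad}, so $\w\in B_R$. Averaging over cosets, we conclude that
\begin{align*}
|\Omega_\eta|&=\int_{\T^n}
\frac{\#\{\lambda\in\Lambda_R:\w+\lambda\in\Omega_\eta\}}{N}\,d\w\\
&\le2\eta+|B_R|+C\mu^{-2}R^{-n}H(\Phi',w(R)).
\end{align*}
Taking the lower limit as $R\to\infty$ proves the claim.

The sets $\Omega_\eta$ increase as $\eta$ decreases, so they are all null. Their
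union is the set where $X_\Phi(\w)_D$ is invertible and $M_r(\w)X_\Phi(\w)$ is
not. There are countably many sets $D$. Hence $M_r(\w)X_\Phi(\w)$ is invertible
for a.e.\ $\w$ at which $X_\Phi(\w)$ has rank $r$.

\emph{Step 3: the rank.}
Let $\Phi$ be as in the theorem, and apply Step 2 to each of its subsets with at
most $m$ elements. For a.e.\ $\w$, the matrix $X_\Phi(\w)$ has
$r=\min\{m,\dim_{S(\Phi)}(\w)\}$ linearly independent columns. If $r\ge1$, Step 2
and \eqref{factor} show that $\G_{\Phi,\Psi}(\w)$ has an invertible $r\times r$
submatrix. By \eqref{factor} its rank is also at most $r$. This proves
\eqref{rank}.

\emph{Step 4: the Bessel property.}
We use the Salem--Zygmund inequality (see \cite[Chapter 6]{Kah85}). It states
that, for $q\ge2$ and independent centered variables with $|\xi_k|\le1$,
$$\mathbb E\Big\|\sum_{|k|\le q}c_k\xi_ke_k\Big\|_\infty
\le C_n\Big(\log q\sum_{|k|\le q}|c_k|^2\Big)^{1/2}.$$
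Applying it to the blocks $2^j\le|k|<2^{j+1}$ gives
$$\mathbb E\|u_{i,d}\|_\infty\le w(0)+C_n'\sum_{j\ge0}\sqrt{j+1}\;2^{jn/2}w(2^j).$$
The right side does not depend on $i$ or $d$, and it is finite when
$w(R)=O(R^{-n/2}\log^{-2}R)$. So almost surely
$$\esssup_\w\|\tau\psi_i(\w)\|\le\sum_d8^{-d}\|u_{i,d}\|_\infty<\infty,$$
and Proposition \ref{prop-sis} iii) applies.
\end{proof}

\section{The limits of universal sampling}\label{sec-sharp}

\subsection{The decay of the sampling set}

By Theorem \ref{thm-main} a) and \eqref{incl}, sampling functions that are
$O(|x|^{-s})$ can be universal for $\mathcal T_s$, and sampling functions that
are $O(|x|^{-n/p})$ can be universal for $L^p\cap L^2$. The next theorem shows
that $O$ cannot be replaced by $o$ in the first statement, even with additional
channels. It also shows that in the second statement the sampling functions
cannot belong to $L^p$.

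\begin{theorem}\label{thm-sharp}
Let $\Psi=\{\psi_1,\dots,\psi_m\}$ be a sampling set and let $s>n/2$.
\begin{enumerate}
\item[i)] Let $\F$ be either $L^p\cap L^2$ with $1\le p\le2$, or the class of
functions in $L^2$ that are $o(|x|^{-s})$. If some $\psi_i$ belongs to $\F$, then
$\Psi$ is not universal for $\F$. In particular, no sampling set is universal
for $L^2$.
\item[ii)] If all the $\psi_i$ belong to $\mathcal T_s$, then $A\phi=0$ for some
nonzero $\phi\in\mathcal T_s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $b_{i,d}=[g_d,\psi_i]$. By \eqref{bracket} and \eqref{coef}, the coefficient
of $e_k$ in $b_{i,d}$ has modulus at most $a_{-k}(\psi_i)$. By Proposition
\ref{prop-sis} iii), $b_{i,d}$ is bounded.

i) Say $\psi_1\in\F$. It suffices to find $\phi_1,\dots,\phi_m\in\F$ with
$[\phi_j,\psi_1]=0$ whose fibers are linearly independent on a set of positive
measure. On that set $\G_{\Phi,\Psi}$ has rank less than $m=\dim_{S(\Phi)}$, so
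$A$ is not one-to-one on $S(\Phi)$ by Theorem \ref{thm-inj}.

If $\psi_1=0$, take $\phi_j=g_j$. Otherwise $b_{1,d}\ne0$ for some $d$, and we
define
$$\tau\phi_j=b_{1,d}\,\tau g_{d+j}-b_{1,d+j}\,\tau g_d,\qquad1\le j\le m.$$
Then $[\phi_j,\psi_1]=0$, and the fibers are independent wherever
$b_{1,d}(\w)\ne0$. Moreover $|\phi_j|\le2a_{-k}(\psi_1)$ on $k+Q$, so
$\phi_j\in\F$.

ii) Let $\mathcal R$ be the space of functions
$b=\sum_k\beta_ke_k\in L^\infty(\T^n)$ with
$\sum_{|k|>R}|\beta_k|^2=o(R^{n-2s})$. It contains the constants and all the
$b_{i,d}$. We check that it is closed under products. Let $V_R$ be the tensor
product de la Vall\'ee Poussin operator. Its multiplier takes values in $[0,1]$,
equals $1$ for $|k|\le R$ and vanishes for $|k|>2R$, and its norm on $L^\infty$
is at most $3^n$. For $b,b'\in\mathcal R$,
$$\|bb'-V_Rb\,V_Rb'\|_2\le\|b'\|_\infty\|b-V_Rb\|_2
+3^n\|b\|_\infty\|b'-V_Rb'\|_2=o(R^{n/2-s}).$$
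The spectrum of $V_Rb\,V_Rb'$ lies in $|k|\le4R$, so $bb'\in\mathcal R$.

We now find a nonzero vector $c\in\mathcal R^{m+1}$ annihilated by the matrix
$(b_{i,d})_{i\le m,\,d\le m+1}$. If the matrix is zero, take $c=(1,0,\dots,0)$.
Otherwise choose a minor that is not zero a.e.\ and has the largest possible
order $q$, and add one more column to it. Let $c$ consist of the signed
$q\times q$ minors of this $q\times(q+1)$ block, with zeros in the remaining
positions. Then $c\ne0$. Each sum $\sum_db_{i,d}c_d$ is a determinant of order
$q+1$ that either has a repeated row or is, up to sign, a minor of the matrix.
In both cases it vanishes a.e.

Define $\phi$ by $\tau\phi=\sum_dc_d\,\tau g_d$. Then $\phi\ne0$ and
$[\phi,\psi_i]=0$ for all $i$, so $A\phi=0$. Since $c_d\in\mathcal R$ and the
$g_d$ are supported in $Q$, we have $\phi\in\mathcal T_s$.
\end{proof}

\subsection{The stability condition}

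Recall that $A$ is stable on $\chi$ if $\|Af-Af'\|$ is comparable to
$\|f-f'\|_2$, uniformly for $f,f'\in\chi$. We close with an example showing that
``one-to-one'' cannot be replaced by ``stable'' in Corollary \ref{cor-rate}. It
also shows that the bound of \cite[Proposition 5.19]{AC09} for stable operators
need not be attained.

\begin{example}
Let $n=1$ and $S_\g=S(\mathbf 1_{[\g,\g+1)})$ for $0\le\g<1$. Then
$L(\chi)\le2$, so by Theorem \ref{thm-main} c) two Schwartz functions give a
sampling operator that is one-to-one on $\chi$.

Now let $\{\psi_1,\dots,\psi_m\}$ be any finite sampling set. For $0<\g<1$, the
function
$$f_\g=\mathbf 1_{[0,1)}-\mathbf 1_{[\g,\g+1)}
=\mathbf 1_{[0,\g)}-\mathbf 1_{[1,1+\g)}$$
is a difference of two elements of $\chi$. By the Cauchy--Schwarz inequality,
$$\frac{\|Af_\g\|^2}{\|f_\g\|_2^2}\le2\sum_{i=1}^m\int_{[0,\g)+\Z}|\psi_i|^2
\longrightarrow0\qquad(\g\to0).$$
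Hence no finite sampling set is stable on $\chi$.
\end{example}

\end{document}
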